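# A Short Proof of Converse Duality for a Class of Nondifferentiable Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short proofs of converse duality for the first and second order duals of X.M. Yang and X.Q. Yang, whose primal objective contains a support function. Both proofs rest on one elementary construction of an improving feasible curve. The first order theorem is obtained under its original hypotheses. The second order theorem depends on the number $r$ of block constraints in the dual. For $r\ge1$ we prove it for Hessians continuous at the optimum, with one hypothesis deleted. Its rank hypothesis, which cannot hold, is replaced by the consequence that the original proof uses, and this amounts to a nonsingular Lagrangian Hessian together with $p^*=0$. For $r=0$ the published statement is false, and we prove it under the additional assumption $p^*=0$.

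**Key words:** *converse duality, first and second order dual models, support function, generalized convexity*

**Mathematics Subject Classification:** *90C30, 90C46*

## 1 Introduction

In [6], Mond developed a duality theory for minimizing $f(x)+(x^TBx)^{1/2}$ under smooth inequality constraints, with $B$ positive semi-definite. Second order duals originate with Mangasarian [5] and were recast by Mond and Weir [8]. Zhang and Mond [12] gave general duals of both orders for Mond's problem, and Yang and Zhang [11] modified their second order converse theorem. Following Mond and Schechter [7], X.M. Yang and X.Q. Yang [10] then considered

$$\text{(P)}\qquad \text{minimize}\quad f(x)+s(x|C)\qquad\text{subject to}\quad x\in\mathbb R^n,\ g(x)\ge0 .$$

Here $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are twice differentiable, $C\subset\mathbb R^n$ is nonempty, compact and convex, and $s(x|C)=\max_{w\in C}x^Tw$.

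The main results of [10] are two converse duality theorems, Theorems 2.5 and 3.4. They are proved by writing down the Fritz John conditions of the dual and eliminating the multipliers, a method that goes back to Craven and Mond [1]. In the second order case these conditions contain third derivatives.

We argue directly. If the dual optimum does not give a primal feasible point of the same value, then some other multipliers give the Lagrangian a value above the dual optimum. We move towards these multipliers and restore the equality constraint of the dual by a small correction. This produces a better dual feasible point. No multiplier rule, normal cone, implicit function theorem or third derivative is needed.

Varying the multipliers while following a stationary point of the Lagrangian is a classical idea; compare the converse theorems of Huard [3] and Mangasarian [4] for the Wolfe dual. The expansion in Lemma 2.3 is a form of the envelope formula of sensitivity analysis [2]. The weak duality arguments are those of [10], and are included for completeness.

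Theorem 3.4 of [10] cannot be taken entirely as printed. Its hypothesis (B2) is unsatisfiable when the dual has $r\ge1$ block constraints, and the theorem is false when $r=0$. Our proof does not exploit the first defect. For $r\ge1$ we assume Hessians continuous at the optimum and keep only the consequence of (B2) that is used in [10]. This consequence can be satisfied, and it turns out to be equivalent to a nonsingular Lagrangian Hessian together with $p^*=0$. For $r=0$ we add the assumption $p^*=0$. Section 4 gives the detailed comparison and the counterexample.

Throughout, $I_0,I_1,\dots,I_r$ are disjoint sets with union $\{1,\dots,m\}$. Unless stated otherwise, $\alpha$ and $\beta$ run over $1,\dots,r$. Put

$$G_\alpha(u,y)=\sum_{i\in I_\alpha}y_ig_i(u),\qquad L(u,y,w)=f(u)+u^Tw-y^Tg(u),$$

$$\Phi(u,y,w)=L(u,y,w)+\sum_\alpha G_\alpha(u,y)=f(u)+u^Tw-\sum_{i\in I_0}y_ig_i(u).$$

All gradients and Hessians are taken in $u$. We also use

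$$V(x)=\sup_{y\ge0,\ w\in C}L(x,y,w)=\begin{cases}f(x)+s(x|C)&\text{if } g(x)\ge0,\\ +\infty&\text{otherwise.}\end{cases}$$

Thus (P) is the minimization of $V$, and

$$\Phi(x,y,w)\le V(x)\qquad\text{for all } x\in\mathbb R^n,\ y\ge0,\ w\in C. \tag{1.1}$$

## 2 First Order Duality

In this notation, the first order dual of [10] reads

$$\begin{aligned}(\mathrm{GD}_1)\qquad&\text{maximize}&&\Phi(u,y,w)\\&\text{subject to}&&\nabla L(u,y,w)=0,\\&&&G_\alpha(u,y)\le0,\quad\alpha=1,\dots,r,\\&&&w\in C,\quad y\ge0.\end{aligned}$$

Fix a real function $d(x,u)$ and a functional $F(x,u;a)$ that is subadditive and positively homogeneous in $a\in\mathbb R^n$, with $F(x,u;0)=0$. The following notions are Preda's [9], stated for a single pair of points.

**Definition 2.1.** A function $\phi$ is *$(F,\rho)$-quasiconvex* at $(x,u)$ if

$$\phi(x)\le\phi(u)\ \Longrightarrow\ F(x,u;\nabla\phi(u))\le-\rho d^2(x,u),$$

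and *$(F,\rho)$-pseudoconvex* at $(x,u)$ if

$$F(x,u;\nabla\phi(u))\ge-\rho d^2(x,u)\ \Longrightarrow\ \phi(x)\ge\phi(u).$$

The convexity assumption of [10] implies the following one.

**(H1)** Whenever $x$ is feasible for (P) and $(u,y,w)$ is feasible for $(\mathrm{GD}_1)$, the function $\Phi(\cdot,y,w)$ is $(F,\rho_0)$-pseudoconvex and each $-G_\alpha(\cdot,y)$ is $(F,\rho_\alpha)$-quasiconvex at $(x,u)$, where $\rho_0+\sum_\alpha\rho_\alpha\ge0$.

**Theorem 2.2 (Weak duality).** *Under* (H1), *$\Phi(u,y,w)\le V(x)$ for every $x$ feasible for* (P) *and every $(u,y,w)$ feasible for $(\mathrm{GD}_1)$.*

*Proof.* Since $G_\alpha(x,y)\ge0\ge G_\alpha(u,y)$, quasiconvexity gives $F(x,u;-\nabla G_\alpha)\le-\rho_\alpha d^2$. Since $\nabla\Phi-\sum_\alpha\nabla G_\alpha=\nabla L=0$, subadditivity gives

$$F(x,u;\nabla\Phi)\ge-\sum_\alpha F(x,u;-\nabla G_\alpha)\ge\sum_\alpha\rho_\alpha d^2\ge-\rho_0d^2 .$$

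By pseudoconvexity and (1.1), $\Phi(u,y,w)\le\Phi(x,y,w)\le V(x)$. □

For a given point $(x^*,y^*,w^*)$, write

$$\Phi^*=\Phi(x^*,y^*,w^*),\qquad a_\alpha=\nabla G_\alpha(x^*,y^*),\qquad H=\nabla^2L(x^*,y^*,w^*).$$

The next lemma serves both converse theorems. Asymptotic notation refers to $t\downarrow0$.

**Lemma 2.3.** *Let $(x^*,y^*,w^*)$ be feasible for $(\mathrm{GD}_1)$, and suppose that $V(x^*)>\Phi^*$. Choose $y\ge0$, $w\in C$ and $\delta>0$ with $L(x^*,y,w)\ge\Phi^*+(r+1)\delta$, and put*

$$(y_t,w_t)=(1-t)(y^*,w^*)+t(y,w),\qquad 0\le t\le1.$$

*If $h\in\mathbb R^n$ satisfies*

$$a_\alpha^Th=-G_\alpha(x^*,y)-\delta,\qquad\alpha=1,\dots,r, \tag{2.1}$$

*and $u_t=x^*+th+o(t)$, then*

$$G_\alpha(u_t,y_t)\le-\delta t+o(t),\qquad \Phi(u_t,y_t,w_t)\ge\Phi^*+\delta t+o(t). \tag{2.2}$$

*Proof.* The choice of $y,w,\delta$ is possible by the definition of $V$. Both $G_\alpha$ and $L$ are affine in $(y,w)$. Hence (2.1) and $\nabla L(x^*,y^*,w^*)=0$ give, respectively,

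$$\begin{aligned}G_\alpha(u_t,y_t)&=(1-t)G_\alpha(x^*,y^*)-\delta t+o(t),\\ L(u_t,y_t,w_t)&=(1-t)L(x^*,y^*,w^*)+tL(x^*,y,w)+o(t).\end{aligned}$$

The first inequality in (2.2) follows from $G_\alpha(x^*,y^*)\le0$. Adding all $r+1$ equations gives

$$\Phi(u_t,y_t,w_t)=(1-t)\Phi^*+t\,[L(x^*,y,w)-r\delta]+o(t),$$

which yields the second. □

Only the equality constraint remains to be restored. In $(\mathrm{GD}_1)$ we do this by rescaling the blocks of $y_t$. The result is [10, Theorem 2.5].

**Theorem 2.4 (Converse duality).** *Let $(x^*,y^*,w^*)$ be optimal for $(\mathrm{GD}_1)$, and assume that*

(A1) *$H$ is positive or negative definite;*

(A2) *$a_1,\dots,a_r$ are linearly independent.*

*Then $x^*$ is feasible for* (P) *and the two objective values agree. If* (H1) *holds, $x^*$ is optimal for* (P).

*Proof.* By (1.1) and Theorem 2.2, it suffices to show that $V(x^*)\le\Phi^*$. Suppose not, and take $y,w,\delta$ as in Lemma 2.3. The matrix $(a_\alpha^TH^{-1}a_\beta)$ is definite, so there are real numbers $\lambda_\beta$ for which

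$$h=H^{-1}\Big(\sum_\beta\lambda_\beta a_\beta-\nabla L(x^*,y,w)\Big)$$

satisfies (2.1). Form $\hat y_t$ by multiplying the entries of $y_t$ in each block $I_\alpha$, $\alpha\ge1$, by $1+t\lambda_\alpha$. For small $t$ this changes neither $\Phi$, nor the signs of the $G_\alpha$, nor the nonnegativity of the multipliers. Put

$$\ell_t=L(\cdot,\hat y_t,w_t)=(1-t)L(\cdot,y^*,w^*)+tL(\cdot,y,w)-t\sum_\alpha\lambda_\alpha G_\alpha(\cdot,y_t).$$

By (A1), $x^*$ is the unique minimizer (or maximizer) of $\ell_0$ on some closed ball centred at $x^*$. Let $u_t$ minimize (or maximize) $\ell_t$ on this ball. Since $\ell_t\to\ell_0$ uniformly there, $u_t\to x^*$. So, for small $t$,

$$0=\nabla\ell_t(u_t)=H(u_t-x^*-th)+o(\|u_t-x^*\|+t).$$

This gives first $u_t-x^*=O(t)$ and then $u_t=x^*+th+o(t)$. By (2.2), for small $t>0$ the point $(u_t,\hat y_t,w_t)$ is feasible for $(\mathrm{GD}_1)$ and has value greater than $\Phi^*$, a contradiction. □

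## 3 Second Order Duality

For $p\in\mathbb R^n$, write

$$\phi^p(u)=\phi(u)-\tfrac12p^T\nabla^2\phi(u)p,\qquad \nabla^p\phi(u)=\nabla\phi(u)+\nabla^2\phi(u)p .$$

Both expressions are linear in $\phi$. The second order dual of [10] is

$$\begin{aligned}(\mathrm{GD}_2)\qquad&\text{maximize}&&\Phi^p(u,y,w)\\&\text{subject to}&&\nabla^pL(u,y,w)=0,\\&&&G^p_\alpha(u,y)\le0,\quad\alpha=1,\dots,r,\\&&&w\in C,\quad y\ge0,\quad p\in\mathbb R^n.\end{aligned}$$

Setting $p=0$ recovers $(\mathrm{GD}_1)$.

**Definition 3.1.** *Second order $(F,\rho)$-quasiconvexity* and *pseudoconvexity* at $(x,u,p)$ are defined by the implications of Definition 2.1, with $\phi^p(u)$ and $\nabla^p\phi(u)$ in place of $\phi(u)$ and $\nabla\phi(u)$.

In [10, Definitions 3.1 and 3.2] the factor $p$ after $\nabla^2\phi(u)$ is missing, an evident misprint. The convexity assumption made there implies the following one.

**(H2)** Whenever $x$ is feasible for (P) and $(u,y,w,p)$ is feasible for $(\mathrm{GD}_2)$, the function $\Phi(\cdot,y,w)$ is second order $(F,\rho_0)$-pseudoconvex and each $-G_\alpha(\cdot,y)$ is second order $(F,\rho_\alpha)$-quasiconvex at $(x,u,p)$, where $\rho_0+\sum_\alpha\rho_\alpha\ge0$.

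**Theorem 3.2 (Weak duality).** *Under* (H2), *$\Phi^p(u,y,w)\le V(x)$ for every $x$ feasible for* (P) *and every $(u,y,w,p)$ feasible for $(\mathrm{GD}_2)$.*

*Proof.* From $G_\alpha(x,y)\ge0\ge G_\alpha^p(u,y)$ we get $F(x,u;-\nabla^pG_\alpha)\le-\rho_\alpha d^2$. Since $\nabla^p\Phi-\sum_\alpha\nabla^pG_\alpha=0$, subadditivity gives $F(x,u;\nabla^p\Phi)\ge-\rho_0d^2$. Hence $\Phi^p(u,y,w)\le\Phi(x,y,w)\le V(x)$. □

Put $H_0=\nabla^2\Phi(x^*,y^*,w^*)$ and $H_\alpha=\nabla^2G_\alpha(x^*,y^*)$, so that $H=H_0-\sum_\alpha H_\alpha$. In $(\mathrm{GD}_2)$ the variable $p$ lets us restore the equality constraint explicitly, by a Newton step.

**Theorem 3.3 (Converse duality).** *Let $(x^*,y^*,w^*,p^*)$ be optimal for $(\mathrm{GD}_2)$. Suppose either that $r\ge1$ and the Hessians of $f,g_1,\dots,g_m$ are continuous at $x^*$, or that $r=0$ and $p^*=0$. Assume that*

(B2′) *for $v\in\mathbb R^n$ and $\tau_0,\dots,\tau_r\ge0$, the equation*

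$$H_0(v+\tau_0p^*)=\sum_\alpha H_\alpha(v+\tau_\alpha p^*)$$

*implies $v+\tau_\alpha p^*=0$ for $\alpha=0,1,\dots,r$;*

(B3) *$a_1,\dots,a_r$ are linearly independent.*

*Then $p^*=0$, $x^*$ is feasible for* (P), *and the two objective values agree. If* (H2) *holds, $x^*$ is optimal for* (P).

*Proof.* Taking $\tau_0=\dots=\tau_r=0$ in (B2′) shows that $H$ is nonsingular. If $r\ge1$, take $\tau_1=1$, all other $\tau$'s zero, and $v=H^{-1}H_1p^*$. The equation in (B2′) then holds, so $v=0$ and $v+p^*=0$. Thus $p^*=0$ in both cases. In particular, $(x^*,y^*,w^*)$ is feasible for $(\mathrm{GD}_1)$, and the optimal value of $(\mathrm{GD}_2)$ is $\Phi^*$.

By (1.1) and Theorem 3.2, it suffices to show that $V(x^*)\le\Phi^*$. Suppose not, and take $y,w,\delta$ as in Lemma 2.3. By (B3), some $h$ satisfies (2.1); if $r=0$, take $h=0$. Put

$$u_t=x^*+th,\qquad p_t=-[\nabla^2L(u_t,y_t,w_t)]^{-1}\nabla L(u_t,y_t,w_t).$$

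The matrix in brackets tends to $H$, and the gradient is $O(t)$. So for small $t$ the vector $p_t$ is defined, $p_t=O(t)$, and $(u_t,y_t,w_t,p_t)$ satisfies the equality constraint of $(\mathrm{GD}_2)$.

The terms quadratic in $p_t$ are $O(t^2)$. Hence (2.2) gives

$$G_\alpha^{p_t}(u_t,y_t)\le-\delta t+o(t),\qquad \Phi^{p_t}(u_t,y_t,w_t)\ge\Phi^*+\delta t+o(t).$$

For small $t>0$ this is a feasible point of $(\mathrm{GD}_2)$ with value greater than $\Phi^*$, a contradiction. □

## 4 Special Cases and Some Remarks

The choice $C=\{Bw:w^TBw\le1\}$ gives $s(x|C)=(x^TBx)^{1/2}$, so the results apply to the problem studied in [6, 11, 12]. The choice $C=\{0\}$ gives the smooth case.

We now compare Theorem 3.3 with the published statement.

**Statement 4.1 (see Theorem 3.4 in [10]).** *Let $(x^*,y^*,w^*,p^*)$ be optimal for $(\mathrm{GD}_2)$. Assume the second order convexity hypothesis of* [10], *condition* (B3), *and the following:*

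(B1) *for each $\alpha\ge1$, either $H_\alpha$ is positive definite and $a_\alpha^Tp^*\ge0$, or $H_\alpha$ is negative definite and $a_\alpha^Tp^*\le0$;*

(B2) *the rows of $H_0,H_1,\dots,H_r$, taken together, are linearly independent.*

*Then $x^*$ is optimal for* (P).

**The case $r\ge1$.** Condition (B2) implies (B2′), because the equation in (B2′) is a linear relation among the rows of these symmetric matrices. The proof in [10] uses (B2) only once, to pass from its (3.11) to its (3.16), and that step is exactly (B2′). It also differentiates the Hessians at $x^*$ in its (3.7), which presupposes their continuity there. So Theorem 3.3 proves the statement under fewer assumptions than that argument uses, and (B1) is not needed.

The continuity assumption loses no instance of the printed statement. Indeed, (B2) asks for $n(r+1)$ independent vectors in $\mathbb R^n$, which is impossible for $r\ge1$.

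For $r\ge1$, condition (B2′) holds if and only if $H$ is nonsingular and $p^*=0$. Necessity was shown in the proof of Theorem 3.3. For sufficiency, note that with $p^*=0$ the equation in (B2′) reads $Hv=0$.

**The case $r=0$.** Here (B1) and (B3) are empty, while (B2) and (B2′) both say that $H$ is nonsingular. Theorem 3.3 proves Statement 4.1 when $p^*=0$, for merely twice differentiable data. The proof in [10] deduces $p^*=0$ from (B1), which is unavailable in this case. Example 4.3 shows that the extra assumption cannot be omitted.

In the first two examples we take $F(x,u;a)=(x-u)^Ta$. A convex quadratic function $\phi$ satisfies

$$\phi(x)-\phi^p(u)-(x-u)^T\nabla^p\phi(u)=\tfrac12(x-u-p)^T\nabla^2\phi\,(x-u-p)\ge0 .$$

It is therefore second order $(F,0)$-pseudoconvex and quasiconvex at every $(x,u,p)$.

**Example 4.2 (Theorem 3.3 is not vacuous for $r\ge1$).** Let $n=m=r=1$, $I_0=\emptyset$, $C=[-1,1]$, $f(x)=x^2/2$ and $g(x)=(x-1)(3-x)$. Then (H2) holds. The point $(x^*,y^*,w^*,p^*)=(1,1,1,0)$ is dual feasible with value $3/2=V(1)$, so it is optimal by Theorem 3.2. Since $H=3$ and $a_1=2$, both (B2′) and (B3) hold.

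**Example 4.3 (Statement 4.1 is false for $r=0$).** Let $n=m=1$, $I_0=\{1\}$, $C=\{0\}$, $f(x)=x^2/2$ and $g(x)=x+1$. The only solution of (P) is $0$. The convexity hypothesis holds for all $x,u,p$, and (B2) holds because $H_0=1$.

The equality constraint of $(\mathrm{GD}_2)$ is $p=y-u$, and on it the objective equals

$$\tfrac12u^2-y(u+1)-\tfrac12p^2=-y-\tfrac12y^2 .$$

Thus $(x^*,y^*,w^*,p^*)=(1,0,0,-1)$ is dual optimal, but $x^*=1$ does not solve (P).

Finally, Statement 4.1 cannot be repaired by reading (B2) as the nonsingularity of each matrix separately.

**Example 4.4.** Let $n=m=r=1$, $I_0=\emptyset$, $C=\{0\}$, $f(x)=-x^2/2$ and $g(x)=-(x^2+1)/2$. Problem (P) is infeasible, so the convexity hypothesis, which is imposed over feasible $(x,u,y,w,p)$, is empty.

The dual maximizes $(p^2-u^2)/2$ subject to $(y-1)(u+p)=0$, $y(p^2-u^2-1)\le0$ and $y\ge0$. Its objective is $0$ if $y\ne1$ and at most $1/2$ if $y=1$. Hence $(x^*,y^*,w^*,p^*)=(3/4,1,0,5/4)$ is optimal. At this point $H_0=H_1=-1$ and $a_1=-3/4$. So (B1) and (B3) hold and both matrices are nonsingular, yet $x^*$ is not feasible for (P).
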